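# Policy Learning with Many Unobserved Confounders: A Linear Law for the Sensitivity Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confounding-robust policy learning bounds the joint influence of all hidden confounders, yet the bound is commonly calibrated on one observed covariate at a time. This paper studies the welfare that can be guaranteed when each of $k$ independent hidden confounders obeys such a bound $\Lambda$, with arbitrary interactions. Their joint odds ratio can be exponential in $k$. Nevertheless, for bounded outcomes with densities bounded above and below, the worst-case welfare of every policy lies between its values under two marginal sensitivity models whose parameters are of order $k\Lambda$, uniformly over $k\ge1$ and $\Lambda\ge2$. A single formula covers this case and that of weak confounders. Worst-case welfare approaches the assumption-free bound at rate $1/k$. We find the exact constant and an asymptotically least favorable selection model when strength is measured by changing a confounder, and bracket the constant when it is measured by dropping one. We also derive the rates for other outcome distributions, show that independence cannot be removed, and give a calibration rule for existing learning algorithms.

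*JEL codes:* C14, C21, C44

*Keywords:* Sensitivity Analysis, Calibration, Partial Identification, Treatment Choice, Isoperimetry

## 1 Introduction

A policymaker who targets a program using observational data must decide how much hidden selection the recommendation should withstand. In the marginal sensitivity model (MSM) of Tan (2006), that decision is one number, $\Lambda$. Jin, Xu, Zheng and Zhou (2025) derive the worst-case welfare of a policy for each $\Lambda$ and show how to maximize it. In their Head Start study, they drop each observed covariate in turn and record how far the enrollment odds move. Family income moves them most and gives $\Lambda=3.6$.

This exercise measures one variable, whereas the model restricts a vector $U\in\mathbb R^k$. Enrollment might depend on a child's health, the distance to a center, a parent's work schedule and an administrator's discretion. Each could be weaker than income while together they are much stronger. *If each of $k$ hidden confounders is no stronger than the benchmark, what welfare can be guaranteed, and which MSM parameter delivers that guarantee?*

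Multiplying the individual bounds gives a parameter exponential in $k$. This is unavoidable if the MSM must hold, even for independent confounders. Concentration (McDiarmid, 1989) reduces the joint odds ratio to $\exp(O(\sqrt k))$ for most individuals, and additive logistic selection shows that this order is attained. We show that a much smaller parameter suffices for bounding welfare.

### 1.1 Main Contributions

Theorem 3.1 compares the two models, for all policies, all $k$ and all $\Lambda>1$. For outcomes with regular densities, $k$ independent confounders act like an MSM with parameter $\Lambda'$, where
$$
\frac{(\Lambda'-1)^2}{\Lambda'}\ \asymp\ k\,\frac{(\Lambda-1)^2}{\Lambda}.
$$
On this scale, strengths add up to constant factors. No functional form is imposed on selection.

The explanation is overlap. For fixed $\Lambda$, independence forces at least a share of order $k^{-1/2}$ of the population to have moderate propensity scores. The untreated members of this group resemble its treated members, who cannot all have outcomes far below the $k^{-1/2}$ quantile. The two factors give a welfare margin of order $1/k$ over the assumption-free bound. The margin under the MSM is of order $1/\Lambda'$.

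Theorem 3.2 studies the constant in front of $1/k$. Theorem 3.3 gives the rates for outcomes with power tails or an atom. Proposition 3.1 shows that dependence can make $\Lambda'$ exponential or infinite. Section 4 turns the comparison into a calibration rule.

### 1.2 Related Literature

Sharp MSM bounds are due to Dorn and Guo (2023); see also Dorn, Guo and Kallus (2025). Kallus and Zhou (2021), Jin et al. (2025) and Hess et al. (2026) learn policies under this model. All of them restrict $U$ as a block.

Calibration on observed covariates is developed by Hsu and Small (2013), Cinelli and Hazlett (2020), and McClean, Branson and Kennedy (2024). The last paper warns that leaving out one variable can miss the joint effect of correlated variables, and Proposition 3.1(i) is an extreme instance. In linear models, several confounders can be summarized by one with their combined strength (Freidling and Zhao, 2023). Jun and Zincenko (2026) use the number of latent types in a Gaussian mixture as a sensitivity parameter. To our knowledge, the welfare bounds implied by separate odds restrictions on independent confounders have not been determined.

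The closest mathematical results concern composition in differential privacy (Kairouz, Oh and Viswanath, 2017; Dong, Roth and Su, 2022), from which we borrow the use of testing trade-off curves. The extremal variables there are independent *within each treatment arm*, which produces exponential growth. Independence in the population leads instead to isoperimetry in product spaces (Ahlswede, Gács and Körner, 1976; Harper, 1999). Lemma A.3 is a version of that classical principle, proved here with an explicit constant.

## 2 Problem Statement and Preliminaries

We observe covariates $X$, a treatment $A\in\{0,1\}$ and an outcome $Y=Y(A)$, where $Y(0),Y(1)\in[0,1]$. Let $e_a(x)=\mathbb P(A=a\mid X=x)$ and $e=e_1$, and let $F(\cdot\mid x,a)$ be the conditional distribution function of $Y$. A policy $\pi$ assigns treatment $a$ with probability $\pi(a\mid x)$.

### 2.1 Robust Criteria under the MSM

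A *completion* is a law $Q$ of $(X,Y(0),Y(1),A,U)$ that reproduces the observed distribution, satisfies $(Y(0),Y(1))\perp A\mid X,U$, and has propensity $e_Q(X,U)=Q(A=1\mid X,U)\in(0,1)$. For a set $\mathcal Q$ of completions, the worst-case welfare and improvement are
$$
W(\pi;\mathcal Q)=\inf_{Q\in\mathcal Q}\mathbb E_Q\sum_a\pi(a\mid X)Y(a),\qquad
\Delta(\pi;\mathcal Q)=\inf_{Q\in\mathcal Q}\mathbb E_Q\big[\pi(1\mid X)\{Y(1)-Y(0)\}\big].
$$

The MSM requires $|\operatorname{logit}e_Q(X,U)-\operatorname{logit}e(X)|\le\log\Lambda$. Denote its criteria by $W_\Lambda$ and $\Delta_\Lambda$, and its sharp bounds on $\mathbb E[Y(a)\mid X=x]$ by $\mu^\pm_\Lambda(x,a)$. Theorems 3.1 and 3.2 of Jin et al. (2025) state that
$$
W_\Lambda(\pi)=\mathbb E\sum_a\pi(a\mid X)\mu^-_\Lambda(X,a),\qquad
\Delta_\Lambda(\pi)=\mathbb E\big[\pi(1\mid X)\{\mu^-_\Lambda(X,1)-\mu^+_\Lambda(X,0)\}\big].\tag{2.1}
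$$
The lower bound imputes the missing outcomes by reweighting $F(\cdot\mid x,a)$, with weight $\Lambda$ on its lowest $1/(1+\Lambda)$ fraction and $1/\Lambda$ on the rest. The upper bound does the same for $1-Y$.

Define $W_\infty$ and $\Delta_\infty$ by (2.1) with the bounds of Manski (1990):
$$
\mu^-_\infty(x,a)=\mathbb E[Y\mathbf 1\{A=a\}\mid X=x],\qquad \mu^+_\infty(x,a)=\mu^-_\infty(x,a)+1-e_a(x).
$$

### 2.2 Bounding One Confounder at a Time

Fix $\Lambda>1$, and put $\lambda=\log\Lambda$ and $\gamma=2\lambda$.

**Definition 2.1.** The *drop-one model* $\mathcal P_k(\Lambda)$ consists of the completions in which $U_1,\dots,U_k$ are independent given $X$ and, almost surely,
$$
\big|\operatorname{logit}e_Q(X,U)-\operatorname{logit}Q(A=1\mid X,U_{-j})\big|\le\lambda,\qquad j=1,\dots,k.\tag{2.2}
$$
The *change-one model* $\mathcal R_k(\Lambda)\supseteq\mathcal P_k(\Lambda)$ allows the second logit in (2.2) to be replaced by any function $b_j(X,U_{-j})$.

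The first model applies the calibration measure of Jin et al. to each hidden variable. The second says that changing one confounder moves the odds by at most $\Lambda^2$. This is the measure of Rosenbaum (2002), which McClean et al. (2024) apply to individual covariates.

**Assumption 2.1.** For some $\kappa\in(0,1/2)$, $e(x)\in[\kappa,1-\kappa]$ for all $x$.

**Assumption 2.2.** Each $F(\cdot\mid x,a)$ has a density with $0<\underline f\le f(y\mid x,a)\le\bar f<\infty$ on $[0,1]$. Write $\rho=\bar f/\underline f$.

Throughout, $\sigma$ is the logistic distribution function and $L$ has that distribution. The standard normal distribution function and density are $\Phi$ and $\varphi$.

## 3 Identification

### 3.1 The Linear Law

Define
$$
\chi=\chi(\Lambda)=\frac{(\Lambda-1)^2}{\Lambda},\qquad h_k=\sqrt{k\chi}+k\chi .
$$

**Theorem 3.1.** Under Assumptions 2.1 and 2.2, there are constants $0<c_0\le C_0$, depending only on $(\kappa,\rho)$, such that for all $k\ge1$, $\Lambda>1$ and $\pi$,
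$$
W_{1+C_0h_k}(\pi)\le W(\pi;\mathcal R_k(\Lambda))\le W(\pi;\mathcal P_k(\Lambda))\le W_{1+c_0h_k}(\pi).
$$
The same inequalities hold for $\Delta$.

For $\Lambda\ge2$ we have $k\Lambda/4\le h_k\le2k\Lambda$. When $k\chi$ is small, $h_k\approx\sqrt k\log\Lambda$. The first inequality holds even though the MSM with parameter $1+C_0h_k$ may be violated by nearly the whole population.

**Corollary 3.1.** Under the same assumptions, suppose that $\pi$ has breakdown value $\Lambda^\dagger=\sup\{\Lambda':\Delta_{\Lambda'}(\pi)>0\}\in(1,\infty)$. There are $c,C>0$, depending only on $(\kappa,\rho)$, such that in either model the worst-case improvement of $\pi$ is positive if $k<c\,\chi(\Lambda^\dagger)/\chi(\Lambda)$ and nonpositive if $k>C\,\chi(\Lambda^\dagger)/\chi(\Lambda)$.

Multiplying the bounds would certify the policy against only about $\log\Lambda^\dagger/\log\Lambda$ confounders.

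### 3.2 The Sharp Constant

Define
$$
V(\Lambda)=\int_0^\gamma\min_{t\in\mathbb R}\sum_{n\in\mathbb Z}(n+t)^2\sigma'(r+n\gamma)\,dr=\frac{\mathbb E\operatorname{Var}(L\mid L\bmod\gamma)}{\gamma^2},
$$
$$
\bar V(\Lambda)=2\sum_{n\ge0}\frac{2n+1}{1+\Lambda(2\Lambda-1)^n},\qquad
K(\pi)=2\,\mathbb E\Big[\varphi\big(\Phi^{-1}(e(X))\big)^2\sum_a\frac{\pi(a\mid X)}{e_a(X)f(0\mid X,a)}\Big].
$$

**Theorem 3.2.** Suppose Assumptions 2.1 and 2.2 hold and each $f(\cdot\mid x,a)$ is continuous at $0$ and $1$. For every $\Lambda>1$ and every policy,
$$
\lim_{k\to\infty}k\,\{W(\pi;\mathcal R_k(\Lambda))-W_\infty(\pi)\}=V(\Lambda)K(\pi).
$$
For $\mathcal P_k(\Lambda)$, all limit points lie in $[V(\Lambda)K(\pi),\,\bar V(\Lambda)K(\pi)]$. Both statements hold for $\Delta$ once the sum in $K$ is replaced by
$$
\pi(1\mid X)\Big\{\frac1{e_1(X)f(0\mid X,1)}+\frac1{e_0(X)f(1\mid X,0)}\Big\}.
$$

One selection model attains the change-one limit for all policies. Its log odds are additive in $k-1$ nearly fair binary confounders and one continuous confounder, whose law is given in (B.2).

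**Remark 3.1.** The drop-one bracket closes as $\Lambda\downarrow1$, since $\gamma^2V$ and $\gamma^2\bar V$ both tend to $\operatorname{Var}L$ by Riemann approximation. As $\Lambda\to\infty$, we have $\Lambda\bar V\to2$, while the terms $n\in\{-1,0\}$ give $\liminf\Lambda V\ge\frac12\int_{\mathbb R}\operatorname{sech}$. Hence $\bar V/V<1.28$ for all large $\Lambda$.

### 3.3 The Role of the Assumptions

The lower tail of the outcome determines the rate. We state this for one covariate cell and one arm.

**Theorem 3.3.** Let $X$ be constant, $e\in(0,1)$, and $F$ the distribution function of treated outcomes. Fix $\Lambda>1$, and let $g_k=W(\pi;\mathcal Q_k)-W_\infty(\pi)$ for the policy that treats everyone, where $\mathcal Q_k$ is either model.

(i) If $F(y)\asymp y^\alpha$ on $[0,1]$ for some $\alpha>0$, then $g_k\asymp k^{-(1+1/\alpha)/2}$.

(ii) If $0<F(0)<1$, then $-\log g_k\asymp\sqrt k$. In the change-one model,
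$$
-\frac{\log g_k}{\sqrt k}\longrightarrow\lambda\,\big\{\Phi^{-1}(1-e+eF(0))-\Phi^{-1}(1-e)\big\}.
$$

Under the MSM with parameter $\Lambda'$, the corresponding margins are of order $(\Lambda')^{-\min(1,1/\alpha)}$ and $1/\Lambda'$. The matching parameter is therefore polynomial in $k$ in case (i), and $\exp(\Theta(\sqrt k))$ in case (ii), which includes binary outcomes.

**Proposition 3.1.** Let Assumptions 2.1 and 2.2 hold, and retain (2.2).

(i) If $k\ge2$ and we require only that every $k-1$ confounders be independent given $X$, then worst-case welfare equals $W_\infty$.

(ii) If we instead require independence given $(X,A)$, then worst-case welfare is at most $W_{\Lambda'}$, where $\Lambda'=1+2\rho^{-2}\{(1+\chi/4)^k-1\}$.

## 4 Algorithm and Performance Guarantees

The lower bound in Theorem 3.1 has a computable form. Put $\delta_k=2/\sqrt{k+2+\log k}$ and
$$
\underline J_k(e)=\max\Big\{e(1-e)-\frac{\lambda\sqrt{2k}}8,\ \int_0^\gamma\inf_{z\in\mathbb R}\sum_{n\in\mathbb Z}\sigma'(r+n\gamma)\big[\Phi(z+n\delta_k)-(1-e)\big]^2dr\Big\}.\tag{4.1}
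$$

**Algorithm 1.** Given $(k,\Lambda,\kappa,\rho)$ and a policy class $\Pi$:

1. Compute $\Lambda_k^*=1+2\rho^2\sup_{e\in[\kappa,1-\kappa]}\{e(1-e)/\underline J_k(e)-1\}$.
2. Run the max-min welfare learner of Jin et al. (2025) at $\Lambda_k^*$, and return its policy $\widehat\pi$.

Let $\mathrm{Reg}(\widehat\pi)=\sup_{\pi\in\Pi}W_{\Lambda_k^*}(\pi)-W_{\Lambda_k^*}(\widehat\pi)$.

**Theorem 4.1.** Under Assumptions 2.1 and 2.2, $\Lambda_k^*\le1+C_0h_k$. With $M=\lceil(C_0/c_0)^2\rceil$,
$$
W(\widehat\pi;\mathcal R_k(\Lambda))\ \ge\ W_{\Lambda_k^*}(\widehat\pi)\ \ge\ \sup_{\pi\in\Pi}W(\pi;\mathcal P_{Mk}(\Lambda))-\mathrm{Reg}(\widehat\pi).
$$
The analogous statement holds for $\Delta$ and the max-min improvement learner.

Up to estimation error, the learned policy thus secures the best guarantee available against a constant multiple of the stated number of confounders. The regret term depends only on the observed distribution. Under their sampling and nuisance conditions, Jin et al. (2025, Theorem 4.1) bound its expectation by $O(\sqrt{\mathrm{VC}(\Pi)/n})$ for a sample of size $n$.

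## 5 Numerical Illustration

Take the Head Start value $\Lambda=3.6$ as an almost sure bound; in the application it is a 95th percentile. Then $V\approx0.50$ and $\bar V\approx0.78$.

Consider a stylized cell with $e=1/2$ and uniform outcomes. Here $W_{\Lambda'}-W_\infty=1/\{2(1+\Lambda')\}$ and $K=4\varphi(0)^2$. By Theorem 3.2, the MSM parameter that reproduces drop-one worst-case welfare is between about $1.0\,k$ and $1.6\,k$ for large $k$. Multiplying the individual bounds gives $3.6^k$.

## 6 Concluding Remarks

A benchmark for one covariate becomes a welfare guarantee only after one specifies how the hidden variables combine. With regular outcomes and independent confounders, the required MSM parameter grows linearly in their number. Independence is a substantive assumption, so related hidden variables should be grouped and benchmarked together. The proofs apply unchanged to vector-valued $U_j$.

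Two points remain open. The constant for the drop-one model is only bracketed, and the factor $\rho^2$ in Algorithm 1 may be conservative for a particular outcome distribution.

## Appendix A. Auxiliary Identification Results

Fix $x$ and an arm $a$. Write $e=e_a(x)$, $F=F(\cdot\mid x,a)$ and $p=Q(A=a\mid x,U)$, so that $\mathbb Ep=e$. Let $q$ be the quantile function of $p$, and let $H$ be the distribution function of $\ell=\operatorname{logit}p$.

Call $p$ *$\mathcal R$-admissible* if the $U_j$ are independent and $|\ell-b_j(U_{-j})|\le\lambda$ almost surely for some functions $b_j$. Call it *$\mathcal P$-admissible* if one can take $b_j=\operatorname{logit}\mathbb E[p\mid U_{-j}]$. Both properties are preserved by $p\mapsto1-p$.

Define a decreasing function $T_p$ on $[0,e]$ by
$$
v_p(u)=\int_0^uq,\qquad T_p(v_p(u))=\int_u^1(1-q)=1-e+v_p(u)-u.\tag{A.1}
$$
By the Neyman–Pearson lemma,
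$$
T_p(v)=\min\{\mathbb E[(1-p)(1-\xi)]:0\le\xi\le1,\ \mathbb E[p\xi]\le v\}.\tag{A.2}
$$
Put $D_p=\int_0^1T_p(eF(y))\,dy$.

**Lemma A.1.** Every completion satisfies $\mathbb E_Q[Y(a)\mid x]\ge\mu^-_\infty(x,a)+D_p$. Conversely, any law of $(U,A)$ given $X$ with the observed treatment probabilities and propensities in $(0,1)$ extends to a completion attaining equality. The same holds for $1-Y$, and the choice between $Y$ and $1-Y$ can be made separately in each arm.

*Proof.* The difference between the two means is $\int_0^1Q(Y(a)>y,A\ne a\mid x)\,dy$. Apply (A.2) with $\xi=Q(Y(a)\le y\mid x,U)$, for which $\mathbb E[p\xi]=eF(y)$.

For the converse, let $S$ be the rank of $p$ given $X$, with ties broken by independent noise. Then $S$ is uniform given $X$, and $p=q(S)$. Set $Y(a)=F^{-1}(v_p(S)/e)$. By (A.1),
$$
Q(A=a,Y(a)\le y\mid x)=eF(y),\qquad Q(A\ne a,Y(a)>y\mid x)=T_p(eF(y)).
$$
Each potential outcome uses only $(X,U)$ and independent noise, so the two constructions are compatible. ∎

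With $p'$ an independent copy of $p$, let $J(p)=\mathbb E[\min(p,p')-pp']$. Then
$$
J(p)=2\int_0^eT_p(v)\,dv=e(1-e)-\tfrac12\mathbb E|p-p'|=\operatorname{Var}H(L).\tag{A.3}
$$
The first equality follows from $J=2\iint_{u<u'}q(u)\{1-q(u')\}\,du\,du'$. The last follows from $\mathbb E[1-H(L)]=e$ and $\mathbb E[\{1-H(L)\}^2]=\mathbb E\min(p,p')$, because $\sigma(L)$ is uniform. The double-integral and variance formulas remain valid when $p$ has an atom at $1$. Define
$$
I(p)=2\{e(1-e)-J(p)\}/J(p).
$$
Both $J$ and $I$ are unchanged by $p\mapsto1-p$.

**Lemma A.2.** Under Assumption 2.2, let $\Lambda'\ge1$ and $D'=\mu^-_{\Lambda'}(x,a)-\mu^-_\infty(x,a)$. If $\Lambda'-1\ge\rho^2I(p)$, then $D_p\ge D'$. If $\Lambda'-1\le\rho^{-2}I(p)$, then $D_p\le D'$.

*Proof.* A constant $\xi$ in (A.2) gives $T_p(v)\le T^\circ(v):=(1-e)(1-v/e)$. Let $D^\circ=\int_0^1T^\circ(eF(y))\,dy$. The functions $T_p$ and $T^\circ-T_p$ have integrals $J/2$ and $\{e(1-e)-J\}/2$. Substituting $v=eF(y)$ gives
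$$
\frac{J}{2e\bar f}\le D_p\le\frac J{2e\underline f},\qquad \rho^{-1}I(p)\le2\Big(\frac{D^\circ}{D_p}-1\Big)\le\rho I(p).\tag{A.4}
$$
By Section 2.1, $D'=D_{p^*}$, where $p^*$ has mean $e$ and takes the two odds values $(\Lambda')^{\pm1}e/(1-e)$. The curve $T_{p^*}$ is piecewise linear with its kink at $(e,1-e)/(1+\Lambda')$. Hence $J(p^*)=2e(1-e)/(1+\Lambda')$ and $I(p^*)=\Lambda'-1$. Now compare (A.4) for $p$ and $p^*$. ∎

Write $\Psi_\delta(u)=\Phi(\Phi^{-1}(u)+\delta)$, with $\Psi_\delta(0)=0$ and $\Psi_\delta(1)=1$. For $\delta\ge0$ this function is increasing and concave.

**Lemma A.3.** If $p$ is $\mathcal R$-admissible, then $H(r+\gamma)\ge\Psi_{\delta_k}(H(r))$ for every $r$.

*Proof.* For $k=1$, $\ell$ lies in an interval of length $\gamma$, so $H(r)>0$ implies $H(r+\gamma)=1$.

For $k>1$, put $\delta=\delta_{k-1}$ and let $H_u$ be the distribution function of $\ell$ given $U_k=u$. By Fubini's theorem, induction and the bound for coordinate $k$,
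$$
H_u(r+\gamma)\ge\max\{\Psi_\delta(H_u(r)),\,H_{u'}(r)\}
$$
for all $u,u'$ in a set of full measure. Write the supremum of $H_u(r)$ over that set as $\Phi(z)$. The claim is immediate if this supremum is $0$ or $1$. Otherwise $H_u(r+\gamma)\ge\Psi_\delta(a_u)$, where
$$
a_u=\max\{H_u(r),\Phi(z-\delta)\}\in[\Phi(z-\delta),\Phi(z)].
$$
Choose $\theta\in[0,1]$ so that $\mathbb Ea_{U_k}=G(z)$, where $G(t)=\theta\Phi(t-\delta)+(1-\theta)\Phi(t)$. Since $\Psi_\delta$ lies above its chord,
$$
H(r)\le G(z),\qquad H(r+\gamma)\ge G(z+\delta).
$$

Direct differentiation gives $(\log G')''\le-\beta^2$, where $\beta^2=1-\delta^2/4>0$. This implies $(\Phi^{-1}\circ G)'\ge\beta$, the one-dimensional case of Bakry and Ledoux (1996). To verify it, fix $t$ and set $w=-(\log G')'(t)/\beta$. Then $G'(y)\le G'(t)\varphi(w+\beta(y-t))/\varphi(w)$ for all $y$. Integrating on each side of $t$,
$$
\beta G(t)\le G'(t)\frac{\Phi(w)}{\varphi(w)},\qquad \beta\{1-G(t)\}\le G'(t)\frac{\Phi(-w)}{\varphi(w)}.
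$$
Let $\zeta=\Phi^{-1}(G(t))$, and recall that $\Phi/\varphi$ is increasing. The first inequality if $w\le\zeta$, and the second otherwise, gives $G'(t)\ge\beta\varphi(\zeta)$, as required.

Thus $H(r+\gamma)\ge\Psi_{\beta\delta}(H(r))$. Finally, $y=4/\delta^2=k+1+\log(k-1)$ satisfies
$$
\frac4{(\beta\delta)^2}=y+1+\frac1{y-1}\le y+1+\frac1k\le k+2+\log k,
$$
so $\beta\delta\ge\delta_k$. ∎

## Appendix B. Proofs for Results in the Main Text

Each construction below depends on $x$ only through a tuning parameter that is monotone in $e(x)$. It is therefore measurable, and Lemma A.1 turns it into a completion.

### B.1 Proofs of Theorem 3.1, Corollary 3.1 and Theorem 4.1

In Steps 1–4, $c$ and $C$ denote positive constants depending only on $\kappa$. Let $z^*=\Phi^{-1}(1-e)$.

**Step 1. Every $\mathcal R$-admissible $p$ has $J(p)\ge\underline J_k(e)$.** The Efron–Stein inequality gives $\operatorname{Var}\ell\le k\lambda^2$. Since $\sigma'\le1/4$, we obtain $\frac12\mathbb E|p-p'|\le\lambda\sqrt{2k}/8$. This is the first bound in (4.1).

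For the second, (A.3) gives
$$
J(p)=\int_0^\gamma\sum_n\sigma'(r+n\gamma)\,[H(r+n\gamma)-(1-e)]^2\,dr.
$$
Fix $r$ and let $z_n=\Phi^{-1}(H(r+n\gamma))\in[-\infty,\infty]$. Lemma A.3 says that $z_{n+1}\ge z_n+\delta_k$. Let $m$ be the first index with $z_m\ge z^*$, and put $t=\min(z_m,z^*+\delta_k)$. Then $z_{m-1}\le t-\delta_k\le z^*\le t\le z_m$. Consequently $t+(n-m)\delta_k$ lies between $z^*$ and $z_n$ for every $n$. Replacing $z_n$ by this progression can only decrease the sum.

**Step 2. The size of $\underline J_k$.** We have $|\Phi(t)-\Phi(z^*)|\ge c\min(1,|t-z^*|)$ and $\delta_k\ge k^{-1/2}$. Let $N=\lceil1/\gamma\rceil$ and $w=N\gamma\in[1,1+\gamma]$. For any $z$ and $0\le n<N$, one of $z+n\delta_k$ and $z+(n-N)\delta_k$ is at distance at least $N\delta_k/2$ from $z^*$. Hence
$$
\underline J_k(e)\ge c\min\Big(1,\frac{N^2}k\Big)\int_0^w\min\{\sigma'(t),\sigma'(t-w)\}\,dt .
$$
The integral equals $2\{\sigma(w)-\sigma(w/2)\}$, which is at least $c/\Lambda$. If $\Lambda\ge2$, then $\Lambda\le4\chi$. If $\Lambda<2$, use $N^2\ge1/(4\chi)$, which follows from $\lambda^2\le\chi$. In both cases $\underline J_k(e)\ge c/(1+k\chi)$.

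Also $e(1-e)-\underline J_k(e)\le\min(1,\sqrt{k\chi})$ by (4.1). Therefore
$$
\rho^2I(p)\le\Lambda_k^*-1\le C\rho^2h_k\tag{B.1}
$$
for every $\mathcal R$-admissible $p$.

**Step 3. A construction for strong confounders.** Let $2m+1$ be the largest odd integer not exceeding $k$. Let $B$ be the sum of $2m+1$ independent Bernoulli$(\theta)$ confounders, and keep any remaining confounder constant. For $\Lambda_1>1$, put $r_n=\log\{\Lambda_1(2\Lambda_1-1)^n\}$ and
$$
\ell=r_n\ \text{ if }B=m+1+n,\qquad \ell=-r_n\ \text{ if }B=m-n\qquad(0\le n\le m).
$$

Given $U_{-j}$, an active coordinate leaves two propensities $p_-<p_+$, with odds $o_-<o_+$. Both odds are within a factor $\Lambda_1$ of the odds of $(p_-+p_+)/2$. This is clear for the central pair, whose midpoint is $1/2$. For the other pairs, convexity bounds the midpoint's odds by $(o_-+o_+)/2=\Lambda_1o_-$, and the same argument applies to $1-p$.

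Replacing the midpoint by the $\theta$-weighted average changes its odds by at most the factor $\tau=\max(\theta,1-\theta)/\min(\theta,1-\theta)$. Thus $p$ is $\mathcal P$-admissible whenever $\tau\Lambda_1\le\Lambda$.

Let $b=\max_i\mathbb P(B=i)$ and $\nu(L)=\#\{n\ge0:r_n\le|L|\}$. Then $|H(L)-H(0)|\le b\,\nu(L)$ and
$$
\mathbb E\nu(L)^2=\sum_{n\ge0}(2n+1)\mathbb P(|L|\ge r_n)=\bar V(\Lambda_1).
$$
By (A.3), $J(p)\le b^2\bar V(\Lambda_1)$.

Now suppose $\Lambda\ge16/\kappa^2$ and take $\Lambda_1=\kappa\Lambda/4$. Every $\theta\in[\kappa/4,1-\kappa/4]$ is admissible. At $\theta=\kappa/4$, Markov's inequality gives $\mathbb Ep\le1/(1+\Lambda_1)+2\theta<\kappa$. By symmetry, continuity and monotonicity, a unique $\theta$ in this interval gives $\mathbb Ep=e$. For it, $b\le C/\sqrt k$ and $\bar V(\Lambda_1)\le C/\Lambda$, so $I(p)\ge ck\Lambda-2$. Hence $I(p)\ge ch_k$ once $\Lambda$ exceeds some $\Lambda_0(\kappa)$.

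**Step 4. A construction for $\Lambda\le\Lambda_0$.** Let $\ell=m+S$, where $S=\frac\lambda2\sum_j\epsilon_j$, the $\epsilon_j$ are independent fair signs, and $m\in\mathbb R$ is chosen so that $\mathbb Ep=e$. Changing a sign moves $\ell$ by $\lambda$, so $p$ is $\mathcal P$-admissible. Put $s^2=k\lambda^2/4$, and note that $h_k\asymp s+s^2$ in this range.

The atoms of $\ell$ have spacing $\lambda$ and mass at most $C/\sqrt k$. Therefore
$$
J(p)\le\frac Ck\,\mathbb E(1+|L|/\lambda)^2\le C/s^2 .
$$
It follows that $I(p)\ge cs^2$ when $s$ exceeds some $s_0(\kappa)\ge1$.

If $s\le s_0$, Chebyshev's inequality and Assumption 2.1 give $|m|\le C$. Since $J\le1/4$ and $\sigma(m)$ is a median of $p$,
$$
I(p)\ge4\,\mathbb E|p-p'|\ge4\,\mathbb E|p-\sigma(m)|\ge cs\,\mathbb P(|S|\ge s/2).
$$
The last probability is at least $3/16$ by the Paley–Zygmund inequality. So again $I(p)\ge ch_k$.

**Step 5. Conclusion.** Apply Lemmas A.1 and A.2 in both arms and integrate using (2.1). For $\Delta$, use $1-Y$ in arm $0$. Inequality (B.1) gives
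$$
W(\pi;\mathcal R_k(\Lambda))\ge W_{\Lambda_k^*}(\pi)\ge W_{1+C_0h_k}(\pi),\qquad C_0=C\rho^2 .
$$
Steps 3 and 4 give the upper bound with $c_0=c\rho^{-2}$. This proves Theorem 3.1.

Theorem 4.1 follows because $c_0h_{Mk}\ge c_0\sqrt M\,h_k\ge C_0h_k$.

For Corollary 3.1, let $\chi^\dagger=\chi(\Lambda^\dagger)$ and $h^\dagger=\sqrt{\chi^\dagger}+\chi^\dagger$. Solving the quadratic gives $h^\dagger/2\le\Lambda^\dagger-1\le h^\dagger$. If $k\chi=t\chi^\dagger$, then $h_k\le\sqrt t\,h^\dagger$ for $t\le1$ and $h_k\ge\sqrt t\,h^\dagger$ for $t\ge1$. Now apply Theorem 3.1 and the monotonicity of $\Delta_{\Lambda'}$ in $\Lambda'$. ∎

### B.2 Proof of Theorem 3.2

Constants may now depend on $\Lambda$. Write $\varphi_*=\varphi(z^*)$ and $w_n(r)=\sigma'(r+n\gamma)$.

**Step 1. Lower bound.** Let $p_k$ be any $\mathcal R$-admissible sequence with mean $e$. We claim that
$$
\liminf kD_{p_k}\ge\frac{2\varphi_*^2V(\Lambda)}{ef(0)} .
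$$
It suffices to consider subsequences along which $kD_{p_k}$ is bounded. Then $J(p_k)\to0$ by (A.4). By (A.3) and monotonicity, $H_k(r)\to1-e$ for every $r$.

Fix $\varepsilon\in(0,e)$ and define $u_k$ by $v_{p_k}(u_k)=\varepsilon$. Since $T_{p_k}(\varepsilon)\le J(p_k)/(2\varepsilon)\to0$, equation (A.1) gives $u_k\to1-e+\varepsilon$. Let $\tilde p_k$ have quantile function $q_k$ below $u_k$ and $1$ above it. The double-integral and variance formulas for $J$ give
$$
2\int_0^\varepsilon T_{p_k}\ge J(\tilde p_k)=\operatorname{Var}\tilde H_k(L),\qquad \tilde H_k=\min(H_k,u_k).
$$
Conditioning on $L\bmod\gamma$, this variance is at least
$$
\int_0^\gamma\frac{\sum_{n<n'}w_nw_{n'}\,[\tilde H_k(r+n'\gamma)-\tilde H_k(r+n\gamma)]^2}{\sum_nw_n}\,dr .
$$
For fixed $r,n,n'$, the truncation is eventually inactive. Iterating Lemma A.3 and using $\sqrt k\,\delta_k\to2$ shows that $\sqrt k$ times the difference in brackets has lower limit at least $2\varphi_*(n'-n)$. Moreover,
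$$
\frac{\sum_{n<n'}w_nw_{n'}(n'-n)^2}{\sum_nw_n}=\min_t\sum_nw_n(n+t)^2 .
$$
Fatou's lemma yields $\liminf k\int_0^\varepsilon T_{p_k}\ge2\varphi_*^2V(\Lambda)$. Substitute $v=eF(y)$ and let $\varepsilon\downarrow0$ to obtain the claim.

**Step 2. The least favorable model.** The minimizer in the definition of $V$ is
$$
t(r)=-\sum_nn\,w_n(r)\Big/\sum_nw_n(r).
$$
It satisfies $t(r+\gamma)=t(r)+1$, so $\mathbb E\,t(L)^2=V(\Lambda)$. Its derivative is minus the covariance of $n$ and $1-2\sigma(r+n\gamma)$ under weights proportional to $w_n$. Hence $t$ is increasing, and we may define
$$
\mathbb P(U_k\le r)=t(r)-t(0)\quad(0\le r\le\gamma),\qquad \ell=\gamma\,(B-\lfloor k/2\rfloor)+U_k,\tag{B.2}
$$
where $B$ is the sum of $k-1$ further independent Bernoulli$(\theta)$ confounders. This $p$ is $\mathcal R$-admissible.

If $\theta=\frac12-z/(2\sqrt k)$, the central limit theorem gives $\mathbb Ep\to1-\Phi(z)$. Since $\mathbb Ep$ increases with $\theta$, for large $k$ there is a unique $\theta_k$ with $\mathbb Ep=e$. It satisfies $\sqrt k(1-2\theta_k)\to z^*$. The same monotonicity gives existence and $|\theta_k-\frac12|\le C/\sqrt k$ uniformly over $e\in[\kappa,1-\kappa]$.

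By the de Moivre–Laplace theorem, $\sqrt k\,\mathbb P(B=\lfloor k/2\rfloor+n)\to2\varphi_*$ for each $n$, and these quantities are uniformly bounded. Thus
$$
\sqrt k\{H(r)-H(0)\}\to2\varphi_*\{t(r)-t(0)\},
$$
with the left side bounded in absolute value by $C(1+|r|)$. By dominated convergence,
$$
kJ(p)\to4\varphi_*^2\operatorname{Var}t(L)\le4\varphi_*^2V(\Lambda),
$$
and $kJ(p)$ is bounded uniformly in $e$.

For the drop-one model, use the construction in Step 3 of B.1 with any $\Lambda_1\in(1,\Lambda)$. The same argument gives $\theta_k\to1/2$ uniformly, so $\tau\Lambda_1\le\Lambda$ eventually. It also gives a uniform bound on $kJ(p)$ and $\limsup kJ(p)\le4\varphi_*^2\bar V(\Lambda_1)$.

**Step 3. Localization.** In both constructions, every unit interval has $\ell$-probability at most $C/\sqrt k$. Summing over unit intervals gives, with $\eta=C'/\sqrt k$,
$$
\mathbb E[p\mathbf 1\{\ell\le r\}]\le\eta\log\{1+\exp(r)\},\qquad \mathbb E[(1-p)\mathbf 1\{\ell>r\}]\le\eta\log\{1+\exp(-r)\}.
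$$
Choose $r$ to make the first bound equal to $v$. Then (A.2) gives
$$
T_p(v)\le-\eta\log\{1-\exp(-v/\eta)\}.\tag{B.3}
$$
In particular, $kT_p(\varepsilon)\to0$. With $y_\varepsilon=F^{-1}(\varepsilon/e)$,
$$
D_p\le\frac{J(p)}{2e\inf_{y\le y_\varepsilon}f(y)}+T_p(\varepsilon).
$$
Letting $\varepsilon\downarrow0$ shows that $\limsup kD_p\le2\varphi_*^2V(\Lambda)/\{ef(0)\}$ for (B.2). The drop-one construction satisfies the same bound with $\bar V(\Lambda_1)$.

**Step 4. Integration.** These bounds hold for $p$ and $1-p$ simultaneously, and for either $Y$ or $1-Y$. For the lower bound, apply Step 1 and Fatou's lemma in $x$ to completions within $k^{-2}$ of the infimum. For the upper bound, use Lemma A.1 and the reverse Fatou lemma, which applies because $kD_p$ is uniformly bounded by (A.4). Finally, let $\Lambda_1\uparrow\Lambda$. ∎

### B.3 Proof of Theorem 3.3

By Lemma A.1, $g_k$ is the infimum of $D_p$ over admissible $p$ with mean $e$. Choose $\kappa$ so that Assumption 2.1 holds.

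(i) Define $r^\circ$ by $\sigma(-r^\circ)=\kappa/2$. The mean constraint gives $H(-r^\circ)\le1-\kappa/2$ and $H(r^\circ)\ge\kappa/2$. If $H(-r^\circ)<\kappa/4$, then $\mathbb P(|\ell|\le r^\circ)\ge\kappa/4$. Otherwise Lemma A.3 gives $H(-r^\circ+\gamma)-H(-r^\circ)\ge c/\sqrt k$.

In either case $\mathbb E\min(p,1-p)\ge c/\sqrt k$, so (A.2) implies $T_p(v)\ge c/\sqrt k-v$. Integrating the positive part gives $D_p\ge ck^{-(1+1/\alpha)/2}$.

For the reverse bound, the construction in Step 4 of B.1 is $\mathcal P$-admissible for every $\Lambda$ and satisfies (B.3). Integrate that inequality, using $\int_0^\infty-\log\{1-\exp(-y^\alpha)\}\,dy<\infty$.

(ii) Let $v_0=eF(0)$ and $z(v)=\Phi^{-1}(1-e+v)$, and fix a small $\varepsilon>0$. Markov's inequality gives $H(r^\circ)\ge1-e-\varepsilon$ for some $r^\circ$ depending only on $\varepsilon$. By Lemma A.3, $H(r_k)\ge1-e+v_0+2\varepsilon$, where
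$$
r_k=r^\circ+\gamma\big\lceil\{z(v_0+2\varepsilon)-z(-\varepsilon)\}/\delta_k\big\rceil .
$$
If $v_p(u)\le v_0+\varepsilon$, then (A.1) gives $u\le1-e+v_0+\varepsilon$. Hence $T_p(v)\ge\varepsilon\sigma(-r_k)$ for $v\le v_0+\varepsilon$. By right continuity, $eF(y)\le v_0+\varepsilon$ on an interval of positive length. Since $\gamma/\delta_k\sim\lambda\sqrt k$, letting $\varepsilon\downarrow0$ gives, in both models,
$$
\limsup\frac{-\log g_k}{\sqrt k}\le\lambda\{z(v_0)-z(0)\}.
$$

Conversely, take the $\mathcal R$-admissible model $\ell=m+\lambda\sum_j\epsilon_j$ with $\mathbb Ep=e$. The central limit theorem gives $m/(\lambda\sqrt k)\to-z(0)$. For $r=\lambda\sqrt k\{z(v_0-\varepsilon)-z(0)\}$, it also gives $\mathbb E[p\mathbf 1\{\ell\le r\}]\to v_0-\varepsilon$. By (A.2), eventually $D_p\le T_p(v_0)\le\exp(-r)$, which proves the limit. Replacing $\lambda$ by $\lambda/2$ gives the stated order for the drop-one model. ∎

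### B.4 Proof of Proposition 3.1

(i) Let $U_1,\dots,U_{k-1}$ be independent and uniform on $[0,1)$, and let $U_k$ be their sum modulo $1$. Any $k-1$ coordinates are independent and determine the remaining one, so the left side of (2.2) vanishes. Let $p$ be a function of $U_1$ with the two-point law in the proof of Lemma A.2. Lemma A.1 then attains $W_{\Lambda'}$ for any $\Lambda'$, and $W_{\Lambda'}\to W_\infty$ as $\Lambda'\to\infty$ by (A.4).

(ii) Given $(X,A)$, let the binary variables $U_j$ independently equal $A$ with probability $\Lambda/(1+\Lambda)$. Bayes' rule gives (2.2) with equality. Bounding a minimum by a geometric mean,
$$
J(p)=\mathbb E\min\{p(1-p'),p'(1-p)\}\le\big(\mathbb E\sqrt{p(1-p)}\big)^2=e(1-e)\Big\{\frac{4\Lambda}{(1+\Lambda)^2}\Big\}^k .
$$
Thus $I(p)\ge2\{(1+\chi/4)^k-1\}$, and Lemmas A.1 and A.2 complete the proof. ∎
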